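# On the Best Diagonal Scaling for the Conjugate Gradient Method with Randomly Rotated Matrices

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Consider a positive definite matrix of order $N$ with Haar distributed eigenvectors, condition number $\kappa$, and $r=o(\sqrt N)$ large eigenvalues above a well-conditioned remainder. We prove that, with probability tending to one, some diagonal scaling makes exact arithmetic CG reach a fixed tolerance in $O(\sqrt r\log 2\kappa)$ steps. The exponent $1/2$ cannot be improved. For a range of Strakoš matrices with $r<N^{1/6}$, every diagonal scaling needs $r^{1/2-o(1)}$ steps for the worst initial guess, while ordinary and Jacobi scaled CG need order $r$ steps. For a fixed Strakoš parameter and $\kappa=N^d$, $d>1$, Jacobi scaling slows CG down by an unbounded factor.

## 1. INTRODUCTION

Consider $Ax=b$ with $A$ symmetric positive definite of order $N$. By a *scaling* we mean a positive diagonal matrix $C$. In exact arithmetic, the conjugate gradient method (CG) with preconditioner $C^{-1}$ satisfies

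$$\|x-x^k\|_A=\min_{\deg p\le k,\ p(0)=1}\|p(CA)(x-x^0)\|_A. \tag{1.1}$$

Fix $0<\delta\le\frac12$, and let $k(C)$ be the least $k$ such that $\|x-x^k\|_A\le\delta\|x-x^0\|_A$ for every $x^0$. Ordinary CG corresponds to $C=I$, and Jacobi scaling to $C=J=\operatorname{diag}(A)^{-1}$.

Strakoš [20] introduced a parametrized spectrum with large outlying eigenvalues and turned it into dense test matrices by a random rotation. He observed that Jacobi scaling brought no gain on these matrices, and that for some parameter values it did harm. We ask how far this negative observation extends. Can any scaling help, and by how much?

With $r$ large outliers and a well-conditioned remainder, the classical bound is $k(I)\le r+O(1)$ [13, 1]. Work on optimal scaling has mostly concerned the condition number [19, 12, 17], including examples in which normalizing the diagonal is far from optimal or counterproductive [12, 11]. The condition number does not determine the iteration count [5], and in the experiments of [8] Jacobi scaling beats the scaling that minimizes it. Outliers can be merged by spectral preconditioners, which store eigenvectors [6]. A complex diagonal factor can produce any spectrum [7], but it does not preserve definiteness.

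A random rotation would seem to leave nothing for a positive diagonal matrix to exploit. We show that a scaling close to the identity can nevertheless merge $r=o(\sqrt N)$ outliers into about $\sqrt r\log\kappa$ exactly multiple eigenvalues. For a range of Strakoš matrices we prove a lower bound that matches this up to logarithms and holds for all scalings, however ill-conditioned. We know of no earlier bound of either kind.

The scaling may depend on $A$, but not on $b$ or $x^0$. All results are asymptotic in $N$. Sections 2 and 3 assume exact arithmetic, and Section 4 treats the interval model of rounding errors.

## 2. DIAGONAL SCALING: DESCRIPTION OF THE PROBLEM

Throughout,

$$A=G\operatorname{diag}(\lambda_1,\dots,\lambda_N)G^T,\qquad 1=\lambda_1\le\dots\le\lambda_N=\kappa,$$

where $G$ is Haar distributed on the orthogonal group. The $N\times r$ matrix $U$ consists of the columns of $G$ belonging to $\lambda_N,\dots,\lambda_{N-r+1}$, and $u_i^T$ is its $i$th row. "With high probability" means with probability tending to one as $N\to\infty$. The letter $c$ denotes positive constants. These, and the constants in $O$ and $\asymp$, depend only on the fixed parameters.

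The Strakoš spectrum [20, (2.1)] with parameter $\rho=e^{-h}$ is

$$\lambda_{N+1-j}=1+\gamma_j,\qquad \gamma_j=(\kappa-1)\frac{N-j}{N-1}\rho^{\,j-1}. \tag{2.1}$$

Our main range of parameters is

$$h=N^{-a},\qquad \kappa=N^d,\qquad 0<a<\tfrac16,\quad d>3a\quad(a,d\text{ fixed}). \tag{2.2}$$

For the spectrum (2.1) we always take $r=\lceil h^{-1}\log(\kappa N)\rceil$, $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_r)$, and $A_0=I+U\Gamma U^T$. For large $N$,

$$A_0\preceq A\preceq A_0+N^{-1}I,\qquad h\le\log(\gamma_j/\gamma_{j+1})\le2h\quad(j\le r). \tag{2.3}$$

We use two standard facts. First, suppose that the spectrum of $CA$ lies in $[t',t'']$ except for $m$ distinct larger values. A Chebyshev polynomial multiplied by $m$ linear factors gives [13, 1]

$$k(C)\le m+1+\tfrac12\sqrt{t''/t'}\,\log(2/\delta). \tag{2.4}$$

Second, let $P$ be symmetric, let $\Lambda\succ0$, and let $t$ not be an eigenvalue of $P$. Put $F(t)=V^T(tI-P)^{-1}V-\Lambda^{-1}$, and let $n_+$ and $n_0$ count positive and zero eigenvalues. The two Schur complements of $\left(\begin{smallmatrix}P-tI&V\\V^T&-\Lambda^{-1}\end{smallmatrix}\right)$ give

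$$\begin{aligned}n_+(P+V\Lambda V^T-tI)&=n_+(P-tI)+n_+(F(t)),\\ n_0(P+V\Lambda V^T-tI)&=n_0(F(t)).\end{aligned} \tag{2.5}$$

Our lower bounds are expressed through the following quantity.

DEFINITION 2.1. $\ell(C,\eta)$ is the Lebesgue measure of the $\eta$-neighborhood of the set $\{\log\mu:\mu\text{ is an eigenvalue of }CA\}$.

Neither $k(C)$ nor $\ell(C,\eta)$ changes when $C$ is multiplied by a positive number.

LEMMA 2.1. *If $k=k(C)$, then $\ell(C,\eta)\le\log(4k^2)+2\eta k$ for every $\eta>0$.*

*Proof.* We use the ordering theorem [20, Theorem 3.1], which builds on [9]. Suppose that two initial errors have equal energy components along eigenvalues $t_0<\dots<t_k$ and $\mu_0<\dots<\mu_k$ respectively, and no other components. If $t_i/t_j\le\mu_i/\mu_j$ for all $i>j$, then the energy error of the first CG process never exceeds that of the second.

Let the $t_i$ be the extreme points of the Chebyshev polynomial of degree $k$ on $[1,4k^2]$. Let $l_i$ be the values at $0$ of the corresponding Lagrange basis polynomials. Their signs alternate, so

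$$\sum_i|l_i|=\cosh\Big(k\log\frac{2k+1}{2k-1}\Big)\le\frac53 .$$

Every $p$ in (1.1) satisfies $\sum l_ip(t_i)=1$. If the squared energy components are proportional to $|l_i|$, the Cauchy–Schwarz inequality shows that the relative error at step $k$ is at least $3/5$.

Let $\mu_0$ be the least eigenvalue of $CA$, and let $\mu_i$ be the least eigenvalue that is at least $\mu_{i-1}t_i/t_{i-1}$. If $\mu_k$ existed, the ordering theorem would contradict $\delta\le\frac12$. Hence the logarithms of the eigenvalues are covered by at most $k$ intervals of total length at most $\log(t_k/t_0)$. ∎

The next lemma collects what we need about $U$. The first inequality is an $\ell_1$ bound for rank-one measurements in the style of [4]. The scale $N\approx r^2$ is familiar from ellipsoid fitting [18].

LEMMA 2.2. *Let $r=o(\sqrt N)$ and $L=30\log N$. With high probability,*

$$\sum_i|u_i^TZu_i|\ge\tfrac18\|Z\|_F\quad\text{for all symmetric }Z, \tag{2.6}$$

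$$\|U^TEU\|_F\le2\|E\|\quad\text{for all diagonal }E\text{ with }\operatorname{tr}E=0, \tag{2.7}$$

$$\Big\|U^T\Pi U-\frac nNI\Big\|_F\le\frac{Ln}N\quad\text{for all coordinate projectors }\Pi\text{ of rank }n\ge r^2. \tag{2.8}$$

*Proof.* We may write $u_i=N^{-1/2}\Sigma^{-1/2}z_i$, where the $z_i$ are independent standard Gaussian vectors in $R^r$ and $\Sigma=N^{-1}\sum z_iz_i^T$. Here $\mathbb E\|\Sigma-I\|_F^2=r(r+1)/N\to0$. With high probability, therefore, replacing $Z$ by $\Sigma^{-1/2}Z\Sigma^{-1/2}$ changes Frobenius norms by a factor $1+o(1)$.

Let $\|Z\|_F=1$ and $Q=z^TZz$. Then $\operatorname{Var}Q=2$, so $\mathbb E|Q-\operatorname{tr}Z|\le\sqrt2$. Hypercontractivity gives $\|Q\|_4\le3\|Q\|_2$, and Hölder's inequality then gives $\mathbb E|Q|\ge\sqrt2/9>1/8$. By symmetrization and contraction [15], the expected supremum over $Z$ of the deviation of either empirical mean from its expectation is at most

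$$\frac4N\big(N\,\mathbb E\|z\|^4\big)^{1/2}=4\sqrt{r(r+2)/N}\to0 .$$

This proves (2.6). It also proves (2.7), because $\sum E_{ii}z_i^TZz_i=\sum E_{ii}(z_i^TZz_i-\operatorname{tr}Z)$.

Diagonalizing $Z$ gives $\mathbb Ee^{(Q-\operatorname{tr}Z)/4}\le e^{1/8}$. A sum of $n$ independent copies of $Q-\operatorname{tr}Z$ thus exceeds $12n\log N$ with probability at most $e^{n/8}N^{-3n}$. Take a union bound over $n\ge r^2$, over at most $N^n$ index sets $S$ of size $n$, and over a $\frac12$-net of at most $5^n$ matrices $Z$. With high probability, $\|\sum_{i\in S}(z_iz_i^T-I)\|_F\le24n\log N$ for all these sets. Now (2.8) follows from

$$U^T\Pi U-\frac nNI=\frac1N\Sigma^{-1/2}\Big[\sum_{i\in S}(z_iz_i^T-I)+n(I-\Sigma)\Big]\Sigma^{-1/2}.\qquad∎$$

## 3. DIAGONAL SCALING: RESULTS AND DISCUSSION

There are three conclusions, each holding with high probability.

(1) A scaling near the identity can merge $r=o(\sqrt N)$ large outliers, wherever they lie, into about $\sqrt r\log\kappa$ values.

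(2) For the Strakoš matrices (2.2), no scaling does better by more than a logarithmic factor, and Jacobi scaling gains at most a constant factor.

(3) For fixed $\rho$ and $\kappa=N^d$, $d>1$, Jacobi scaling loses an unbounded factor.

### Point (1)

THEOREM 3.1. *Let $1\le r=o(\sqrt N)$. With high probability the following holds for every spectrum, every $\beta\ge\lambda_{N-r}$, and every $0<\varepsilon\le\frac12$. There is a scaling with $\|C-I\|\le\varepsilon$ such that the spectrum of $CA$ lies in $[\frac12,\,1000\beta\sqrt r/\varepsilon]$ except for at most $1+24\sqrt r\,\varepsilon^{-1}\log\kappa$ distinct larger values. Consequently*

$$k(C)\le2+\frac{24\sqrt r}\varepsilon\log\kappa+23\Big(\frac{\beta\sqrt r}\varepsilon\Big)^{1/2}\log\frac2\delta .$$

*Proof.* Assume (2.6). Put $\eta=\varepsilon/(24\sqrt r)$ and $\Lambda=\operatorname{diag}(\lambda_N,\dots,\lambda_{N-r+1})$. Round each $\Lambda_{jj}$ up to an integer power $\theta_j$ of $e^\eta$, and let $\Theta=\operatorname{diag}(\theta_j)$. We shall make the large $\theta_j$ exact eigenvalues of $CA$.

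Let $\mathcal Y$ be the set of symmetric matrices $Y$ that commute with $\Theta$ and satisfy $\|Y\|\le\eta/8$. They are block diagonal, with one block for each distinct $\theta_j$. Consider the compact convex set

$$\mathcal K=\{C\text{ diagonal}:\ \|C-I\|\le\varepsilon,\ \ Y(C):=U^TCU-\Theta\Lambda^{-1}\in\mathcal Y\}.$$

The convex set $\{U^TEU: E\text{ diagonal},\ \|E\|\le\varepsilon\}$ has support function $\varepsilon\sum|u_i^TZu_i|$. By (2.6) it contains every symmetric matrix of Frobenius norm at most $\varepsilon/8$. For $Y\in\mathcal Y$ we have $\|\Theta\Lambda^{-1}-I+Y\|_F\le3\eta\sqrt r=\varepsilon/8$. Hence $C\mapsto Y(C)$ maps $\mathcal K$ onto $\mathcal Y$.

For $C\in\mathcal K$ write $C^{1/2}AC^{1/2}=P+V\Lambda V^T$, where $V=C^{1/2}U$ and $0\preceq P\preceq\frac32\beta I$. Let $t_*$ be the least integer power of $e^\eta$ that is at least $40\beta/\eta$. Then $t_*\le1000\beta\sqrt r/\varepsilon$. For $t\ge t_*$ the matrix $F$ of (2.5) satisfies

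$$tF(t)=(\Theta-tI)\Lambda^{-1}+Y(C)+E(t),\qquad E(t)=V^TP(tI-P)^{-1}V, \tag{3.1}$$

and $\|E(t)\|\le\eta/16$.

Let $\theta\ge t_*$ be one of the $\theta_j$. Let $S=\{j:\theta_j=\theta\}$, with complement $S'$. For $j\in S'$,

$$|\theta_j-\theta|/\Lambda_{jj}\ge1-e^{-\eta}\ge\eta/2 .$$

The $S'\times S'$ block $M$ of $\theta F(\theta)$ therefore satisfies $\|M^{-1}\|\le4/\eta$. Its Schur complement is $Y(C)_{SS}-Y'_{SS}$, where, with $E=E(\theta)$,

$$Y'_{SS}=-E_{SS}+E_{SS'}M^{-1}E_{S'S},\qquad\|Y'_{SS}\|\le\frac\eta{16}+\frac\eta{64}<\frac\eta8 .$$

Set the blocks with $\theta_j<t_*$ equal to zero. This defines a continuous map $Y':\mathcal K\to\mathcal Y$.

The correspondence $C\mapsto\{\tilde C\in\mathcal K:Y(\tilde C)=Y'(C)\}$ has a closed graph and nonempty convex values. Kakutani's fixed point theorem gives a $C$ with $Y(C)=Y'(C)$. For this $C$ all the Schur complements vanish. By (2.5), each $\theta\ge t_*$ among the $\theta_j$ is an eigenvalue of $CA$ of multiplicity $|S|$.

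By (3.1), $F(t_*)$ is negative definite on the coordinates with $\theta_j<t_*$. So (2.5) allows at most $\#\{j:\theta_j\ge t_*\}$ eigenvalues in $[t_*,\infty)$, and we have found them all. They take at most $1+\eta^{-1}\log\kappa$ distinct values. Finally, apply (2.4). ∎

COMMENT. The scaling changes each eigenvalue by a relative amount of at most $\varepsilon$. The square root arises because $r$ relative shifts of size $\eta$ have Euclidean norm $\eta\sqrt r$.

### Point (2)

THEOREM 3.2. *For the Strakoš matrices (2.1), (2.2), the following hold with high probability.*

(A) $k(I)\asymp k(J)\asymp h^{-1}\log N\asymp r$.

(B) *Uniformly for $0\le\varepsilon\le\frac12$,*

$$\min_{\|C-I\|\le\varepsilon}k(C)\asymp\frac{\log N}{h+\varepsilon\sqrt{h/\log N}} .$$

(C) *With the minimum taken over all scalings,*

$$c\,h^{-1/2}\le\min_Ck(C)=O\big(h^{-1/2}\log^{3/2}N\big).$$

The proof rests on two lower bounds for $\ell$. In both we assume (2.1), (2.2), (2.7), (2.8), and that $N$ is large.

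LEMMA 3.1. *If $\|C-I\|\le\varepsilon\le\frac12$ and $\eta\ge16h$, then*

$$\ell(C,\eta)\ge\log(h\kappa)-1-O(h\varepsilon^2/\eta^2).$$

*Proof.* Let $\bar c=N^{-1}\operatorname{tr}C$ and $H=U^TCU/\bar c$. The spectrum of $H$ lies in $[\frac13,3]$, and (2.7) gives $\|H-I\|_F\le8\varepsilon$. Let $\sigma_1\ge\dots\ge\sigma_r$ be the eigenvalues of $\Gamma H$. The vector $(\log\sigma_j-\log\gamma_j)$ is majorized by the spectrum of $\log H$ [2, Section III.4]. Hence

$$\sum_j\log^2(\sigma_j/\gamma_j)\le\|\log H\|_F^2\le(24\varepsilon)^2 .$$

By Weyl's inequality, the $j$th largest eigenvalue $\mu_j$ of $CA$ lies in $[\bar c\sigma_j,\bar c\sigma_j+3]$. Also $\bar c\sigma_j\ge\gamma_j/2$. Thus $0\le\log(\mu_j/\bar c\sigma_j)\le6h$ whenever $\gamma_j\ge1/h$.

For these $j$, the intervals $[\log\bar c\gamma_{j+1},\log\bar c\gamma_j]$ have length at most $2h$ each and total length at least $\log(h(\kappa-1))$. All but $O(\varepsilon^2/\eta^2)$ of the indices satisfy $|\log(\sigma_j/\gamma_j)|\le\eta/2$. For such an index the whole interval lies within $\eta/2+8h\le\eta$ of $\log\mu_j$. ∎

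A general scaling is not a small perturbation. Its entries may occupy many scales and interleave with the outliers. We treat it by comparing a matrix secular equation with a scalar one.

LEMMA 3.2. *Let $R=\min(\kappa,Nh^5)$ and $\sqrt h\log N\le\eta\le\frac1{100}$. Every scaling satisfies*

$$\ell(C,6\eta)\ge\log R-3-O(h\eta^{-2}\log^3N).$$

*Proof.* **Step 1: reduction.** Replace $A$ by $A_0$, and round each $\log C_{ii}$ to the nearest point of $\eta\mathbb Z$. The logarithms of the eigenvalues move by at most $\eta$. It suffices to bound the measure of the $5\eta$-neighborhood $\Omega$ of the new logarithmic spectrum.

We may assume $|\Omega|\le\log R$, so $\Omega$ has $O(\eta^{-1}\log N)$ components. Since $I\preceq A_0\preceq\kappa I$, each $\log C_{ii}$ lies within $\log\kappa$ of $\Omega$. The entries of $C$ therefore take $K=O(\eta^{-2}\log^2N)=O(1/h)$ distinct values.

Call a value $v$ *heavy* if it occurs at least $r^2$ times. Since $A_0-I$ has rank $r<r^2$, every heavy value is an eigenvalue of $CA_0$. All sums over $v$ below run over heavy values. Let $\Pi_v$ project onto the coordinates with $C_{ii}=v$, and put

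$$m_v=N^{-1}\operatorname{rank}\Pi_v,\qquad W_v=U^T\Pi_vU-m_vI .$$

Then $\|W_v\|_F\le Lm_v$. Fewer than $Kr^2=o(N)$ entries are not heavy, so $m=\sum m_v\ge\frac12$.

Put $f_t(v)=v/(t-v)$ and $\psi(t)=\sum m_vf_t(v)$, and define

$$\Phi(t)=U^Tf_t(C)U-\Gamma^{-1},$$

$$\Phi_0(t)=\sum_vf_t(v)U^T\Pi_vU-\Gamma^{-1}=\psi(t)I-\Gamma^{-1}+X(t),\qquad X(t)=\sum_vf_t(v)W_v .$$

If $\log t\in\eta(\mathbb Z+\frac12)$, then $\|f_t(C)\|\le3/\eta$. Apply (2.8) to a set of $Kr^2$ coordinates containing all those that are not heavy. For such $t$ this gives

$$\|\Phi(t)-\Phi_0(t)\|\le\frac{3(L+1)Kr^2}{\eta N}=O(h\log N)\,\frac\eta R=o\Big(\frac\eta R\Big). \tag{3.2}$$

**Step 2: a bound for the columns of $X(t)$.** Let

$$g_t(v)=-t\,\partial_tf_t(v)=\frac{vt}{(t-v)^2}=f_t(v)+f_t(v)^2,\qquad\chi(t)=\sum_vm_vg_t(v).$$

Suppose that $\psi(t)>0$, and put $\psi_+=\sum_{v<t}m_vf_t(v)$. Since $f_t(v)<-1$ for $v>t$,

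$$\psi\le\psi_+\le\chi,\qquad\sum_{v>t}m_v\le\psi_+,\qquad\sum_vm_vf_t(v)^2=\chi-\psi\le\chi .$$

With $T_v=\sum_{v'\ge v}m_{v'}$ we obtain

$$\sum_vm_vT_vf_t(v)^2=\sum_{v\le v'}m_vm_{v'}f_t(v)^2\le2\chi^2 .$$

Indeed, the pairs with $v'<t$ satisfy $0<f_t(v)\le f_t(v')$ and contribute at most $\psi_+^2$. The other pairs contribute at most $\psi_+\chi$. By Cauchy–Schwarz,

$$\|X(t)e_j\|^2\le2\chi(t)^2Q_j,\qquad Q_j=\sum_v\frac{\|W_ve_j\|^2}{m_vT_v}. \tag{3.3}$$

The numbers $Q_j$ do not depend on $t$. Comparison with the harmonic series gives

$$\sum_jQ_j\le L^2\sum_v\frac{m_v}{T_v}\le L^2(1+\log N). \tag{3.4}$$

**Step 3: locating eigenvalues.** Let $q=\lceil12L^2\rceil$. Starting at the first index with $\gamma_j\le R$, form consecutive groups $S=\{j,\dots,j+q-1\}$ as long as the first index satisfies $\gamma_j\ge1$. All indices involved are below $r$. The intervals $I_S=(1/\gamma_j,1/\gamma_{j+q}]$ cover $(2/R,1]$. Call $S$ *good* if $\sum_{i\in S}Q_i\le q\eta^2/800$. We claim that

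$$S\text{ good and }\psi(t)\in I_S\quad\Longrightarrow\quad\log t\in\Omega. \tag{3.5}$$

This is clear if $\log t$ is within $5\eta$ of the logarithm of a heavy value, so assume otherwise. Write $\chi=\chi(t)$ and $w=\eta\chi/8$, and note that $\chi\ge\psi(t)\ge1/R$.

For $i\in S$, (2.3) gives $|\psi(t)-1/\gamma_i|=O(qh)\psi(t)=o(\eta)\chi$. Together with (3.3), this shows that the $q$ columns of $\Phi_0(t)$ indexed by $S$ have Frobenius norm at most $\sqrt q\,w/2$. At most $q/4$ singular values of this submatrix exceed $w$. Hence $\Phi_0(t)$ has at least $3q/4$ eigenvalues in $[-w,w]$.

Choose $t_-<t<t_+$ with $\log t_\pm\in\eta(\mathbb Z+\frac12)$ and $\eta\le|\log(t_\pm/t)|\le2\eta$. We have $g_s(v)=\frac14\sinh^{-2}(\frac12\log(s/v))$. For heavy $v$ and $s\in[t_-,t_+]$ it follows that

$$\frac{g_s(v)}{g_t(v)}\ge\frac{\sinh^2(5\eta/2)}{\sinh^2(7\eta/2)}\ge\frac12 .$$

Integrating with respect to $\log s$ gives

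$$\Phi_0(t_-)\succeq\Phi_0(t)+\tfrac\eta2H,\qquad\Phi_0(t_+)\preceq\Phi_0(t)-\tfrac\eta2H,\qquad H=\sum_vg_t(v)U^T\Pi_vU .$$

Since $\|H-\chi I\|_F\le L\chi$, the quadratic form of $\frac\eta2H$ is at least that of $2wI$ on a subspace of codimension at most $4L^2$. The error (3.2) is less than $w$. Therefore

$$n_+(\Phi(t_-))\ge\#\{\text{eigenvalues of }\Phi_0(t)\text{ in }[-w,\infty)\}-4L^2,$$

$$n_+(\Phi(t_+))\le\#\{\text{eigenvalues of }\Phi_0(t)\text{ in }(w,\infty)\}+4L^2 .$$

Thus $n_+(\Phi(t_-))-n_+(\Phi(t_+))\ge3q/4-8L^2>0$. By (2.5) with $P=C$, $V=C^{1/2}U$, and $\Lambda=\Gamma$, the matrix $CA_0$ has an eigenvalue in $(t_-,t_+]$. This proves (3.5).

**Step 4: measuring.** We use a multiplicative form of Boole's identity [3]. For $y>0$,

$$|\{\log t:\psi(t)>y\}|=\log(1+m/y). \tag{3.6}$$

To verify it, note that $\{t>0:\psi(t)>y\}$ is a union of intervals $(v,t_v)$, one for each heavy $v$. Moreover $(y-\psi(t))\prod(t-v)=y\prod(t-t_v)$. Setting $t=0$ gives $\prod(t_v/v)=1+m/y$.

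By (3.6), the set $\{\log t:2/R<\psi(t)\le1\}$ has measure at least $\log(R/8)$. By (3.6) and (2.3), each group accounts for measure at most $2qh$. By (3.4), only $O(\log^3N/(q\eta^2))$ groups are not good. The lemma now follows from (3.5). ∎

*Proof of Theorem 3.2.* (B): If $\|C-I\|\le\frac12$, the spectrum of $CA$ lies in $[\frac12,3]$ except for at most $r$ larger values. So $k(C)\le r+O(1)$ by (2.4). This gives the upper bound for $\varepsilon\le\sqrt{h\log N}$. Theorem 3.1 with $\beta=2$ gives it for larger $\varepsilon$.

For the lower bound take $\eta=M(h+\varepsilon\sqrt{h/\log N})$ with a large constant $M$. Since $d-a>2a$, Lemma 3.1 gives $\ell(C,\eta)\ge(2a+c)\log N$. On the other hand, $\log(4k(C)^2)\le(2a+o(1))\log N$. Lemma 2.1 yields $k(C)\ge c\eta^{-1}\log N$.

(A): Each $A_{ii}-1$ is distributed as $\sum_{j\le N}\gamma_j\zeta_j^2/\sum_{j\le N}\zeta_j^2$, with independent standard Gaussian $\zeta_j$. For nonnegative weights $\omega_j$, [14, Lemma 1] states that

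$$\Pr\Big\{\Big|\sum\omega_j(\zeta_j^2-1)\Big|>2\Big(y\sum\omega_j^2\Big)^{1/2}+2y\max\omega_j\Big\}\le2e^{-y}.$$

Apply this with $y=2\log N$ to the numerator and the denominator, and use $\sum\gamma_j\ge c\gamma_1/h$. With high probability, some multiple $C$ of $J$ satisfies

$$\|C-I\|=O(\sqrt{h\log N}). \tag{3.7}$$

Now (A) follows from (B) and the bound $k(C)\le r+O(1)$.

(C): The upper bound is (B) with $\varepsilon=\frac12$. By (2.2), $R\ge N^{a+c}$. Lemma 3.2 with $\eta=M\sqrt h\log N$ and a large constant $M$ gives $\ell(C,6\eta)\ge(a+c')\log N$ for all $C$, where $c'>0$. If $k=k(C)\le h^{-1/2}$, then $\log(4k^2)\le a\log N+2$. Lemma 2.1 then gives $12\eta k\ge c'\log N-2$. ∎

### Point (3)

THEOREM 3.3. *In (2.1) let $\rho\in(0,1)$ be fixed, and let $\kappa=N^d$ with fixed $d>1$. Then $k(I)=O(\log N)$, whereas with high probability*

$$k(J)=\exp\Big((1+o(1))\sqrt{\log(1/\rho)\,\log N}\Big).$$

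*Proof.* Here $r=O(\log N)$, so the first claim follows from (2.4). In the representation used for Lemma 2.2, with high probability $\max\|z_i\|^2=O(\log N)$ and $\|\Sigma-I\|\le N^{-1/3}$. Since $d>1$, uniformly in $i$,

$$\frac N\kappa A_{ii}=\xi_i+O(N^{-c}),\qquad\xi_i=\sum_{j=0}^{r-1}\rho^jz_{i,j+1}^2 .$$

The $\xi_i$ are independent. Put $s=\sqrt{h\log N}$ and fix $0<\vartheta<1$.

For $y=(2+\vartheta)s$,

$$\Pr\{\xi_i\le e^{-y}\}\le\prod_j\min(1,e^{(jh-y)/2})\le e^{-y^2/(4h)}=o(1/N).$$

Also $\max\xi_i=O(\log N)$. So $J$ has condition number at most $e^{(2+\vartheta+o(1))s}$. At most $r$ eigenvalues of $JA$ exceed $2\|J\|$, and none is below $\min J_{ii}$. By (2.4), $\log k(J)\le(1+\vartheta/2+o(1))s$.

Now let $y=(2-\vartheta)s$. Choose $n=y/h+O(1)$ with $\sum_{j\ge n}\rho^j\le e^{-y}/8$. With probability at least $\frac12$, the terms of $\xi_i$ with $j\ge n$ sum to at most $e^{-y}/4$. A term with $1\le j<n$ is at most $e^{-y}/(4n)$ with probability at least $cn^{-1/2}e^{(jh-y)/2}$. Therefore

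$$\Pr\{\xi_i-z_{i1}^2\le e^{-y}/2\}\ge e^{-y^2/(4h)-O(y\log y)}=N^{-(1-\vartheta/2)^2-o(1)} .$$

Let $\eta=e^{-2s}$, and cover $[e^{-y},1]$ by $N^{o(1)}$ consecutive intervals $[\tau,\tau e^\eta]$. The density of $z_{i1}^2$ is bounded below on $(0,2]$. Each interval thus contains at least $N^c$ of the $\xi_i$ in expectation. By Chernoff's bound, with high probability every one of them contains more than $r$.

By interlacing, an interval containing more than $r$ entries of $J$ contains an eigenvalue of $JA_0$. The approximations made above move logarithms by $o(\eta)$, so $\ell(J,2\eta)\ge y$. Lemma 2.1 shows that either $k(J)\ge e^s$ or $2\log k(J)\ge y-O(1)$. Since $\vartheta$ is arbitrary, the theorem follows. ∎

COMMENT. Jacobi scaling spreads the tight cluster at $\lambda_1$ over a long interval. This is one mechanism for the slowdown reported in [20], although an asymptotic theorem cannot account quantitatively for computations with $N=24$.

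## 4. CONCLUDING REMARKS

The main observation of [20] is that a slight change of the spectrum can greatly change the effect of rounding errors. Greenbaum [10] relates finite precision CG to exact CG for a matrix whose eigenvalues lie in tiny intervals around the original ones. This leads to error bounds by polynomials that are small on those intervals.

Accordingly, for a word length $B\ge1$, let $k_B(C)$ be the least degree of a polynomial with $p(0)=1$ and

$$|p(t)|\le\delta\quad\text{whenever }|\log(t/\mu)|\le2^{-B}\text{ for some eigenvalue }\mu\text{ of }CA .$$

The next theorem concerns this polynomial problem. It makes no claim about an individual floating point run.

THEOREM 4.1. *For the Strakoš matrices (2.1), (2.2), the following hold with high probability.*

(A) *If $h^{-1/2}\log^4N\le B\le h^{-1}/\log N$, then $k_B(I)$ and $k_B(J)$ are at least $(h\kappa)^{1/2-o(1)}$. Some scaling with $\|C-I\|\le1/\log N$ has $k_B(C)=O(h^{-1/2}\log^{5/2}N)$.*

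(B) *If $B\le h^{-1/2}/\log^2N$, then every scaling has $k_B(C)\ge\min(\kappa,Nh^5)^{1/2-o(1)}$.*

Since $d/a$ may be arbitrarily large, (A) shows that a vanishing relative change of the eigenvalues can reduce this bound to an arbitrarily small power of itself.

Musco, Musco, and Sidford [16] proved a lower bound of order $\kappa^{1/5}$ for such a polynomial problem on a particular spectrum. We need a version in terms of $\ell$. Its proof uses the kernel of the classical $\cos\pi\rho$ theorem on entire functions.

LEMMA 4.1. *For each $0<\alpha<\frac12$ there is $c>0$ with the following property. If $2^{-B}\le\eta\le c/B$ and $1\le l\le\ell(C,\eta)$, then $k_B(C)\ge c\,e^{\alpha l}/l$.*

*Proof.* Let $\Omega$ be the neighborhood in Definition 2.1, and let $\varphi(x)=|\Omega\cap(-\infty,x]|$. Let $p$ be admissible, with zeros $\theta_1,\dots,\theta_k$. Put $y_i=\varphi(\log|\theta_i|)\ge0$ and $f(s)=\log|1-e^s|$. Since $\varphi$ is nondecreasing and 1-Lipschitz,

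$$\sum_if(\varphi(\log t)-y_i)\le\log|p(t)|\qquad(t>0).$$

Partition $[0,l]$ into cells of length between $4\eta$ and $8\eta$. Every point of $[0,l]$ is within $\eta$ of some $\varphi(\log\mu)$. So the $j$th cell contains an interval $I_j$ of length $2^{1-B}$ on which

$$\sum_if(x-y_i)\le-\log2. \tag{4.1}$$

Let $w_j$ be the integral of $e^{-\alpha x}$ over the $j$th cell. For $y\ge0$,

$$\sum_j\frac{w_j}{|I_j|}\int_{I_j}f(x-y)\,dx\ge\int_0^le^{-\alpha x}f(x-y)\,dx-O(\eta B)e^{-\alpha y}. \tag{4.2}$$

To see this, first consider the $O(1)$ cells within $8\eta$ of $y$. There $f\le0$, the mean of $f$ over $I_j$ is at least $-O(B)$, and $w_j=O(\eta e^{-\alpha y})$. On the other cells use $|f'(s)|=O(\min(1,e^s)(1+1/|s|))$. Their total error is $O(\eta\log(1/\eta))e^{-\alpha y}$, and $\log(1/\eta)\le B$.

We have

$$\int_{-\infty}^\infty e^{-\alpha s}f(s)\,ds=\frac\pi\alpha\cot\pi\alpha=:c_\alpha>0 .$$

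Also $f(x-y)<0$ for $x<0$, and $f(x-y)\le x$ for $x>l$. If $\eta B$ is small enough, the right side of (4.2) is therefore at least $\frac12c_\alpha e^{-\alpha y}-O(le^{-\alpha l})$. Summing over $y=y_i$ and using (4.1) gives

$$\sum_ie^{-\alpha y_i}=O(k\,l\,e^{-\alpha l}).$$

Finally apply (4.1) at a point $x\le8\eta$ of $I_1$. Either some $y_i\le x$, or $\prod(1-e^{x-y_i})\le\frac12$ and hence $\sum e^{x-y_i}\ge\frac12$. In both cases $\sum e^{-\alpha y_i}\ge\frac14$. ∎

*Proof of Theorem 4.1.* Since $k_B$ is nonincreasing in $B$, we may take the largest allowed $B$ in each lower bound. For (A), Lemma 3.1 and (3.7) with $\eta=h\sqrt{\log N}$ give $\ell(C,\eta)\ge\log(h\kappa)-O(1)$ for $C=I$ and $C=J$. For (B), Lemma 3.2 with $\eta=\sqrt h\log^{3/2}N$ gives $\ell(C,6\eta)\ge\log R-O(1)$. In both cases $\eta B\to0$, so Lemma 4.1 applies for every $\alpha<\frac12$.

For the upper bound, take $C$ and $t_*$ from the proof of Theorem 3.1, with $\varepsilon=1/\log N$ and $\beta=2$. Take the normalized Chebyshev polynomial of least degree that is bounded by $\delta$ on $[\frac14,2t_*]$. Multiply it by the factors $1-t/\theta$ for the distinct eigenvalues $\theta\ge t_*$. The product has degree $k=O(h^{-1/2}\log^{5/2}N)$ and is still bounded by $\delta$ on $[\frac14,2t_*]$. On the interval around each $\theta$ it is bounded by $2^{1-B}N^{O(k)}$, which tends to zero. ∎

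Three questions remain open. Theorem 3.1 is an existence result, and we have given no efficient way to compute the scaling. The two bounds in Theorem 3.2(C) differ by a factor $\log^{3/2}N$. The construction works for all $a<\frac12$, whereas the lower bound over all scalings is proved only for $a<\frac16$, because of (3.2).
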